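# When Adversarial Interaction Breaks Homogeneity: Turing Instability and Neuron Condensation in Arbitrarily Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficiently wide network trained on a supervised loss leaves its neurons where initialization put them. Rout (2021) reported that a critic arranges the neurons into patterns and attributed this to a Turing instability, but proved only upper bounds on their motion. We prove that such an instability exists and identify its cause. For a two layer generator of width $m$ in the neural tangent scaling, the outcome depends on the training dynamics with a frozen kernel. If these reach a stable equilibrium, every neuron moves by $O(m^{-1/2})$ for all time. If they reach a stable limit cycle, the neurons obey a nonlinear transport equation on the time scale $m$. For ReLU features on isotropic inputs, observed at any finite resolution, the uniform distribution of neurons is then unstable. We compute the growth rate of every spherical harmonic and show that sampling noise becomes a macroscopic pattern at a time of order $m\log m$. For a linear critic we find the exact threshold and show that the critic's learning rate selects the wavelength. With the WGAN gradient penalty and a strong adversary, the neurons condense near a set of measure zero while the training error stays below any prescribed level. Thus no amount of over-parameterization guarantees that adversarial training is lazy.

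## 1 Introduction

This paper asks whether the interaction between a generator and a critic can turn a homogeneous population of neurons into a patterned one, in a regime where supervision alone cannot.

In the neural tangent scaling, supervised training is *lazy*: each of the $m$ neurons moves by $O(m^{-1/2})$ during the whole of training (Jacot, Gabriel, and Hongler 2018; Du et al. 2019; Chizat, Oyallon, and Bach 2019). Rout (2021) added a Wasserstein critic that sees only the outputs, observed patterns in the weights, and proposed that they come from the instability of Turing (1952). The supporting theorem is an upper bound of the form $\|U(t)-U(0)\|_F=O(1+t/\sqrt m)$, which is also compatible with no motion at all.

Later theory points in the opposite direction. Balaji et al. (2021) asked whether over-parameterized adversarial training is lazy too, and proved geometric convergence for a linear critic with a quadratic penalty. Frozen kernels are now a standard tool for adversarial training (Franceschi et al. 2022; Cao et al. 2026). We know of no earlier proof that adversarial interaction creates a pattern among the neurons of a wide network.

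Both pictures occur, and our central finding separates them:

> *A critic that converges leaves a wide generator homogeneous forever. A critic that oscillates displaces each neuron by order $1/m$ per cycle, and these displacements make the neurons attract one another.*

We establish four results.

1. **Homogeneity.** Convergence to a stable equilibrium implies lazy training for all time (Theorem 1).
2. **Transport.** Along a stable cycle of any smooth critic, the neurons follow a closed transport equation in the time $t/m$ (Theorem 2).
3. **Instability.** The uniform distribution of ReLU neurons is unstable. We determine the time at which the pattern appears and its law (Theorem 3). For a linear critic, the threshold is explicit and every even harmonic degree can be selected (Corollary 1).
4. **Escape and condensation.** With the gradient penalty of Gulrajani et al. (2017) and a strong adversary, the rate $t/\sqrt m$ is attained by softplus networks on almost every finite training set. In the isotropic ReLU problem the neurons condense (Theorem 4).

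The mechanism can be read as a feedback loop. When the critic pushes the output up, neurons with a positive output weight lengthen and the others shorten. The output overshoots most where neurons are dense. The supervised gradient turns the long neurons away from that region and the short ones toward it. Short neurons turn faster, so the region gains neurons. Half a cycle later the two groups exchange roles, and the region gains neurons again.

## 2 Preliminaries

**Notations.** We put $\epsilon=m^{-1/2}$ and write $\mathbb E_j$ for $\frac1m\sum_{j=1}^m$. The unit sphere of $\mathbb R^d$, $d\ge2$, is $\mathbb S$, with gradient $\nabla_{\mathbb S}$ and Laplacian $\Delta_{\mathbb S}$. Euclidean and operator norms are written $|\cdot|$. The norm $\|G\|_{C^k}$ is the supremum of all derivatives of $G$ of order at most $k$. An overline denotes the time average over a periodic orbit. Constants $K$ and $O(\cdot)$ never depend on $m$, $t$ or $j$.

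**Problem Setup.** Let $E$ be a finite-dimensional space of functions of the input $x$ that contains the constant $\mathbf 1$. Its inner product is $\langle a,a'\rangle=\mathbb E_x[aa']$, and $\Pi$ is the orthogonal projection onto it. We write $a^\perp=a-\langle a,\mathbf1\rangle\mathbf1$. The generator is

$$f=\epsilon\sum_{j=1}^m v_j\Phi(u_j),\qquad \Phi(u)=\Pi\,\sigma(u\cdot x).\tag{1}$$

As in Du et al. (2019) and the main theorems of Rout (2021), the $v_j$ are fixed independent uniform signs. The rows $u_j$ of $U$ are trained from independent initial values $u_j^0\sim\rho_0$. The target $y\in E$ is arbitrary. We treat two settings.

* **(A) Finite sample.** The input is uniform on $x_1,\dots,x_n\in\mathbb S$, the space is $E=\mathbb R^n$, the activation is $\sigma(s)=\log(1+e^s)$, and $\rho_0=\mathcal N(0,I)$.
* **(B) Isotropic inputs.** The input law and $\rho_0$ are uniform on $\mathbb S$, and $\sigma$ is the ReLU. For an arbitrary $L\ge2$, the space $E$ is spanned by the spherical harmonics of degree $1$ and of even degree at most $L$.

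A finite sample breaks rotational symmetry by itself. Setting (B) is its symmetric counterpart, in which the network is observed through finitely many measurements. The omitted odd degrees do not occur in the ReLU.

A critic is a function $g_\xi:\mathbb R\to\mathbb R$, smooth in its argument and in a finite-dimensional parameter $\xi$. With the residual $e=f-y$, the generator minimizes

$$\mathcal L_{aug}=\tfrac12|e|^2-\alpha\,\mathbb E_x\, g_\xi(f(x)).\tag{2}$$

Sole supervision is the case $\alpha=0$, with no variable $\xi$.

**Learning Algorithm.** For $a\in E$, put $\phi_a(u)=\langle a,\Phi(u)\rangle$. Both players run in continuous time:

$$\dot u_j=\epsilon v_j\nabla\phi_q(u_j),\qquad q=-e+\alpha\,\Pi g_\xi'(f),\qquad \dot\xi=\mathcal G(e,\xi).\tag{3}$$

The first equation is gradient descent on (2). We call the critic *smooth* if $\mathcal G$ is smooth, which covers gradient ascent on any smooth objective.

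Our running example is the *linear critic* $g(s)=cs$. (The bias-free scalar ReLU critic of Rout (2021) has this form on each half-line.) Ascent at rate $\gamma$ on $\mathbb E_xg(y)-\mathbb E_xg(f)-(\mu/\gamma)P(c)$ gives

$$q=\alpha c\mathbf 1-e,\qquad \dot c=-\gamma z-\mu P'(c),\qquad z=\langle e,\mathbf1\rangle,\tag{4}$$

with $\alpha,\gamma,\mu>0$ and a fixed $c(0)\ne0$. The penalty is either the WGAN gradient penalty $P_{GP}=\frac12(|c|-1)^2$ or its smooth version $P_{sm}=\frac14(c^2-1)^2$.

### Revisiting Turing Instability

In Turing's scenario, a state that is stable under homogeneous perturbations is unstable under non-homogeneous ones. The fastest-growing mode then sets the wavelength of the pattern. In setting (B), space is the sphere of directions $\theta_j=u_j/|u_j|$, and the modes are spherical harmonics.

Let $a_\ell$ be the component of $a$ of degree $\ell$, so that $-\Delta_{\mathbb S}a_\ell=\lambda_\ell a_\ell$ with $\lambda_\ell=\ell(\ell+d-2)$. The Funk–Hecke formula for the ReLU (Bach 2017, Appendix D) gives

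$$\phi_a(u)=|u|\sum_\ell s_\ell\, a_\ell(u/|u|),\qquad s_0>0,\quad s_1=\frac1{2d},\quad s_{\ell+2}=-\frac{\ell-1}{\ell+d+1}\,s_\ell.\tag{5}$$

Our proofs show that $|u_j|=1+O(\epsilon)$ in setting (B). We may therefore modify $\Phi$ on $\{|u|<1/2\}$ to make it smooth. In both settings, all derivatives of $\Phi$ of positive order are then bounded.

### Reaction-Transport Model

**Definition 1.** *The Gram operator of a distribution $\rho$ of neurons is given by*
$$\langle a,H[\rho]a'\rangle=\int\nabla\phi_a\cdot\nabla\phi_{a'}\,d\rho .$$
*We write $H^\infty=H[\rho_0]$, and $H(t)$ for the Gram operator of the empirical distribution at time $t$.*

Since $|\sigma'|\le1$, we have $|\nabla\phi_a|\le|a|$ and $H\preceq I$. By (3), the state $\zeta=(e,\xi)$ satisfies

$$\dot e=Hq,\qquad\dot\xi=\mathcal G(e,\xi)\tag{6}$$

exactly, with $H=H(t)$. For a fixed $H$ we call (6) the *reaction system*.

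**Definition 2.** *An equilibrium of the reaction system is stable if its linearization has only eigenvalues with negative real part. A cycle is stable if the derivative of its return map has spectral radius below one. A branch is a family of stable cycles $\Gamma_H$, indexed by an open set $\mathcal U\ni H^\infty$ of positive definite operators, whose periods and parametrizations are locally Lipschitz in $H$.*

By the implicit function theorem, every stable cycle at $H^\infty$ lies on a branch.

**Remark 1.** For $P_{GP}$ the vector field jumps on $\{c=0\}$. We use this penalty only along orbits that cross this plane transversally (Lemma 5). Return maps are then smooth. Over bounded times, solutions are Lipschitz in the initial state and in $H(\cdot)$. Theorems 2 and 3 need no other regularity of $\mathcal G$.

Given a branch, define the vector fields

$$B(a,a')=-\nabla^2\phi_a\,\nabla\phi_{a'},\qquad V_H=\overline{B(H^{-1}e,\,q)},\tag{7}$$

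where the average is over $\Gamma_H$. Our model for the neurons, in the slow time $\tau=t/m$, is

$$\partial_\tau X^\infty_\tau=V_{H[\rho_\tau]}(X^\infty_\tau),\qquad \rho_\tau=(X^\infty_\tau)_\#\rho_0 .\tag{8}$$

This is a locally Lipschitz differential equation for the bounded map $X^\infty_\tau-\mathrm{id}$. It implies the transport equation $\partial_\tau\rho+\operatorname{div}(\rho V_{H[\rho]})=0$.

## 3 Theoretical Analysis

**Assumption 1.** *$H^\infty$ is positive definite.*

We assume this throughout. In setting (A) it holds if no two inputs are parallel (Lemma 6). In setting (B), $H[\rho]$ depends only on the law of the directions, and for $\rho$ on $\mathbb S$ equation (5) gives

$$\langle a,H[\rho]a'\rangle=\int\big(\phi_a\phi_{a'}+\nabla_{\mathbb S}\phi_a\cdot\nabla_{\mathbb S}\phi_{a'}\big)d\rho,\qquad \langle a,H[\rho]\mathbf1\rangle=s_0\int\phi_a\,d\rho.\tag{9}$$

So $H^\infty$ acts on degree $\ell$ as the scalar $h_\ell=(1+\lambda_\ell)s_\ell^2>0$.

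**Lemma 1.** *For each $\eta>0$ there is $K$ such that, with probability at least $1-\eta$, all $G\in C^d(\mathbb R^d)$ simultaneously satisfy*
$$\big|\mathbb E_j\,v_jG(u_j^0)\big|+\Big|\mathbb E_j\,G(u_j^0)-\int G\,d\rho_0\Big|\le K\epsilon\,\|G\|_{C^d}.\tag{10}$$

The proof is in the Appendix. Fix $\eta$ and a compact set $\mathcal B$ of states. We call an initialization *regular* if (10) holds and $\zeta(0)\in\mathcal B$. Theorems 1–3 hold for every regular initialization once $m$ is large enough.

The second moment of $f(0)$ does not depend on $m$. Hence regularity has probability at least $1-2\eta$ when $\mathcal B=\{|e|\le K\}\times\{\xi(0)\}$ with $K$ large. Corollary 1 and Theorem 4 use this choice.

### 3.1 Warm-Up: Reaction Without Transport

**Theorem 1.** (Permanent Homogeneity) *Let the critic be smooth or absent. Suppose that $\mathcal B$ lies in the basin of a stable equilibrium $\zeta_*$ of the reaction system at $H^\infty$. Then $\zeta(t)\to\zeta_*$ exponentially fast, and*
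$$\sup_{t\ge0}\max_j|u_j(t)-u_j^0|=O(\epsilon).$$

*Proof.* Since $H^\infty$ is invertible, $q$ vanishes at $\zeta_*$. Suppose that $|H(t)-H^\infty|\le r$. Then (6) differs from the reaction system at $H^\infty$ by $O(r|\zeta-\zeta_*|)$ on bounded sets.

Choose a small ellipsoid around $\zeta_*$ on which a quadratic Lyapunov function decays exponentially. For small $r$, this decay survives the perturbation. By compactness of $\mathcal B$, the state also enters the ellipsoid within a bounded time.

Thus $|q(t)|\le Ke^{-t/K}$, and (3) gives $|u_j-u_j^0|\le K\epsilon$. With (10), this yields $|H(t)-H^\infty|\le K\epsilon<r$. So the supposed bound never fails. $\square$

### 3.2 Reaction With Transport

From now on, $(\Gamma_H)_{H\in\mathcal U}$ is a branch and $\mathcal B$ lies in the basin of $\Gamma_{H^\infty}$.

**Theorem 2.** (Transport Limit) *Let $X^\infty$ solve (8) on $[0,\tau_1]$ with $X_0^\infty=\mathrm{id}$ and $H[\rho_\tau]\in\mathcal U$. Then, uniformly for $\tau\le\tau_1$,*
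$$\max_j\big|u_j(m\tau)-X^\infty_\tau(u_j^0)\big|+\big|H(m\tau)-H[\rho_\tau]\big|=O(\epsilon).$$

During this time a neuron can travel a path of length $\sqrt m$, so the proof must use cancellation. We treat cancellation in time first, and then cancellation between the signs $v_j$.

#### Reaction Term

**Lemma 2.** *Let $\mathcal K\subset\mathcal U$ be compact. Suppose that $H(t)\in\mathcal K$ and $|\dot H(t)|\le\chi$ on $[0,T]$, where $\chi+|H(0)-H^\infty|$ is sufficiently small. Then, for $t\le T$ and each locally Lipschitz $F$,*
$$\operatorname{dist}(\zeta(t),\Gamma_{H(t)})\le K(e^{-t/K}+\chi),\qquad \Big|\int_0^t\big(F(\zeta,H)-\overline F(H)\big)\,ds\Big|\le K_F(1+\chi t).$$
*Here $\overline F(H)$ is the average over $\Gamma_H$. The constants do not depend on $T$ or $\chi$.*

*Proof.* Let $T_H$ be the period. By stability and compactness, there are $r_0>0$ and an integer $N$ with the following property. For every $H\in\mathcal K$, the reaction flow for time $NT_H$ at least halves the distance to $\Gamma_H$ of any point within $r_0$ of it.

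By continuous dependence, $\zeta$ is within $r_0$ of $\Gamma_{H(t_0)}$ at some bounded time $t_0$. Put $t_{k+1}=t_k+NT_{H(t_k)}$ and $d_k=\operatorname{dist}(\zeta(t_k),\Gamma_{H(t_k)})$.

Freezing $H$ on $[t_k,t_{k+1}]$ changes both the solution and the cycle by $O(\chi)$. Hence $d_{k+1}\le d_k/2+K\chi$, and so $d_k\le2^{-k}r_0+2K\chi$. On this interval, $\zeta$ stays within $O(d_k+\chi)$ of a periodic solution that completes exactly $N$ periods. This proves the first bound. It also shows that the interval contributes $O(d_k+\chi)$ to the integral. There are $O(t)$ such intervals, and the two end pieces contribute $O(1)$. $\square$

#### Transport Term

Put $q^\circ=q$ in setting (A) and $q^\circ=q^\perp$ in setting (B). In (B), homogeneity gives $\nabla^2\phi_a(u)u=0$ for $|u|>1/2$, and $\nabla\phi_{\mathbf1}=s_0u/|u|$ there. Consequently

$$B(a,q)=B(a,q^\circ),\tag{11}$$

and this field is tangent to $\mathbb S$. On the unused region $|u|\le1/2$, we read (7) with $q^\circ$ in place of $q$.

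Along the actual trajectory, define

$$Q=H(t)^{-1}e,\qquad I(t)=\epsilon^2\int_0^t|q^\circ|\,ds,\qquad \dot X_t=\epsilon^2B(Q,q^\circ)(X_t),\quad X_0=\mathrm{id}.$$

The next lemma says that neurons of both signs follow this one flow.

**Lemma 3.** *Let $\mathcal K\subset\mathcal U$ be compact and $I_0>0$. Suppose that $H(t)\in\mathcal K$ and $I(t)\le I_0$ on $[0,T]$. For large $m$, the following hold on $[0,T]$. Neither the constants nor the lower bound on $m$ depend on $T$.*

*(a) $u_j(t)=X_t(u_j^0)+O(\epsilon)$, $\ \|X_t-\mathrm{id}\|_{C^d}=O(I)$, and $|\dot H|=O(\epsilon^2)$.*

*(b) For each smooth $G$ that is bounded together with all its derivatives,*
$$\mathbb E_j\big[G(u_j(t))-G(u_j^0)\big]=\int(G\circ X_t-G)\,d\rho_0+O\big(\epsilon(\epsilon+I)\big).$$

*(c) Uniformly in space, for $\tau_0\le\tau\le T/m$,*
$$X_{m\tau}=X_{m\tau_0}+\int_{\tau_0}^\tau V_{H(ms)}(X_{ms})\,ds+O\big(\epsilon^2(1+\tau)\big).$$

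*Proof.* We work up to the first time at which $|\zeta|$ exceeds by one the bound implied by Lemma 2 or, in setting (B), some $|u_j|$ reaches $1/2$. The field driving $X_t$ has $C^d$ norm $O(\dot I)$. The variational equations and Gronwall's inequality give $\|X_t-\mathrm{id}\|_{C^d}=O(I)$.

We remove the fast oscillation by setting $\tilde u_j=u_j-\epsilon v_j\nabla\phi_Q(u_j)$. By (6), $\dot Q=q-H^{-1}\dot HQ$. Using $v_j^2=1$ and (11), we obtain the exact identities

$$\dot{\tilde u}_j=\epsilon^2B(Q,q^\circ)(u_j)+\epsilon v_j\nabla\phi_{H^{-1}\dot HQ}(u_j),\tag{12}$$

$$\langle a,\dot Ha'\rangle=-\epsilon\,\mathbb E_j\,v_j\big[B(a,q^\circ)\cdot\nabla\phi_{a'}+B(a',q^\circ)\cdot\nabla\phi_a\big](u_j).\tag{13}$$

Let $D(t)=\max_j|\tilde u_j-X_t(u_j^0)|$. In (13), replace $u_j$ by $X_t(u_j^0)$, which moves it by $O(\epsilon+D)$. Then apply (10). This is allowed although $X_t$ depends on the sample, because (10) is uniform in $G$. We get

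$$|\dot H|\le K\epsilon|q^\circ|(\epsilon+D).$$

Substituting in (12) gives

$$\Big|\frac d{dt}\big(\tilde u_j-X_t(u_j^0)\big)\Big|\le K\dot I\,(\epsilon+D).\tag{14}$$

Since $D(0)=O(\epsilon)$ and $I\le I_0$, Gronwall's inequality gives $D=O(\epsilon)$. This proves (a). Lemma 2 now applies with $\chi=O(\epsilon^2)$, and in setting (B) we have $|u_j|=1+O(\epsilon)$. So the stopping time is never reached.

For (b), integrate (14) and use $u_j-u_j^0=O(\epsilon+I)$ to get

$$u_j(t)=X_t(u_j^0)+\epsilon v_j\nabla\phi_{Q(t)-Q(0)}(u_j^0)+O\big(\epsilon(\epsilon+I)\big).$$

Expand $G(u_j(t))$ to first order. Up to the stated error, the middle term contributes $\epsilon\,\mathbb E_jv_j(\nabla G\cdot\nabla\phi_{Q(t)-Q(0)})(u_j^0)$, which is $O(\epsilon^2)$ by (10). Finally, apply (10) to $G\circ X_t-G$, whose $C^d$ norm is $O(I)$.

For (c), note that $B(Q,q^\circ)$ is linear in the tensor $Q\otimes q^\circ$. By Lemma 2,

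$$\epsilon^2\int_0^{m\tau}\big(Q\otimes q^\circ-\overline{Q\otimes q^\circ}\big)\,dt=O\big(\epsilon^2(1+\tau)\big).$$

Each path $t\mapsto X_t(u)$ has length $O(I_0)$. Integration by parts gives (c). $\square$

*Proof of Theorem 2.* We prove a more general statement for later use. Let $\mathcal K\subset\mathcal U$ be compact and $\tau_0\le\epsilon^{-1}$. Suppose that $H(t)\in\mathcal K$ and $I(t)\le1$ up to time $m\tau_0$. Let $X^\infty$ solve (8) on $[\tau_0,\tau_0+\tau_1]$ with $X^\infty_{\tau_0}=X_{m\tau_0}$ and $H[\rho_\tau]\in\mathcal K$. We claim that Lemma 3 applies throughout this interval and that

$$\|X_{m\tau}-X^\infty_\tau\|_\infty+|H(m\tau)-H[\rho_\tau]|\le K(\mathcal K,\tau_1)\,\epsilon.\tag{15}$$

Take a compact neighborhood $\mathcal K'\subset\mathcal U$ of $\mathcal K$. Let $K'$ be the bound on $|q|$ that Lemma 2 gives for $\mathcal K'$, and put $I_0=2+K'\tau_1$. While $H(t)\in\mathcal K'$, the quantity $I$ cannot reach $I_0$. Lemma 3(b) and (10) give

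$$|H(m\tau)-H[\rho_\tau]|\le K\big(\epsilon+\|X_{m\tau}-X_\tau^\infty\|_\infty\big).$$

The field $V_H(u)$ is Lipschitz in $(H,u)$. So Lemma 3(c) and Gronwall's inequality give (15), which in turn keeps $H(t)$ inside $\mathcal K'$. The theorem is the case $\tau_0=0$, combined with Lemma 3(a). $\square$

### 3.3 Main Result: Turing Instability

We now work in setting (B).

**Assumption 2.** *Either the critic is linear or $y$ is constant. On $\Gamma_{H^\infty}$, the residual is homogeneous, $e=z(t)\mathbf1$, with $z$ non-constant, and $p(t):=1-\alpha g''_\xi(f)>0$.*

For the linear critic, this holds for every target and every cycle, with $p=1$. Indeed $\dot e^\perp=-H^\infty e^\perp$, and a constant $z$ would force a constant $c$.

Put $C=z/h_0$. For each degree $\ell\ge1$ in $E$, let $\beta_\ell$ be the unique periodic solution of $\dot\beta_\ell+h_\ell\,p\,\beta_\ell=\dot C$. Define the *growth rates*

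$$\Lambda_\ell=h_0\lambda_\ell s_\ell^2\;\overline{p\,\beta_\ell^2}>0,\qquad\Lambda_*=\max_\ell\Lambda_\ell.\tag{16}$$

Let $\{Y_{\ell,i}\}_i$ be an orthonormal basis of the harmonics of degree $\ell$. The component of degree $\ell$ of the neuron density, and its rescaled initial value, are

$$\psi_\ell(\tau)=\sum_i\mathbb E_j\big[Y_{\ell,i}(\theta_j(m\tau))\big]\,Y_{\ell,i},\qquad Z_\ell=\sqrt m\,\psi_\ell(0).$$

By the central limit theorem, the $Z_\ell$ converge in law to independent standard Gaussian spherical harmonics.

**Theorem 3.** (Spontaneous Breakdown of Homogeneity) *Suppose that Assumption 2 holds. There is $\delta_0>0$, independent of $m$, such that for all $\tau\ge0$ with $\delta:=\epsilon e^{\Lambda_*\tau}\le\delta_0$,*

$$\psi_\ell(\tau)=\epsilon e^{\Lambda_\ell\tau}Z_\ell+O(\delta^2),\tag{17}$$

$$u_j(m\tau)=u_j^0+\epsilon\sum_{\ell\ge1}\frac{e^{\Lambda_\ell\tau}-1}{\lambda_\ell}\,\nabla_{\mathbb S}Z_\ell(u_j^0)+O(\epsilon+\delta^2).\tag{18}$$

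*In particular, suppose that $\Lambda_*$ is attained at a single degree $\ell_*$, and fix $\delta\le\delta_0$. At the time $t=\frac m{\Lambda_*}\log(\delta\sqrt m)$, every smooth $G$ satisfies*

$$\mathbb E_j\,G(\theta_j(t))=\int G\,(1+\delta Z_{\ell_*})\,d\rho_0+O(\delta^2)+o(1)\qquad(m\to\infty).\tag{19}$$

The amplitude $\delta$ does not shrink with the width. The neuron density, the weights and, by (9), the Gram operator all change by amounts independent of $m$.

*Proof.* We first compute how the drift responds to a non-homogeneous density.

**Lemma 4.** *Let $\rho$ be a distribution on $\mathbb S$ with harmonic components $\psi_\ell$. Put $H=H[\rho]$ and $r=|H-H^\infty|$. For small $r$, uniformly on $\mathbb S$,*
$$V_H=\sum_{\ell\ge1}\frac{\Lambda_\ell}{\lambda_\ell}\nabla_{\mathbb S}\psi_\ell+O(r^2).$$
*Moreover $\psi_\ell=O(r)$, and $q^\perp=O(r)$ on $\Gamma_H$.*

*Proof.* Let $\kappa=(H\mathbf1)^\perp$. By (9), $\kappa_\ell=s_0s_\ell\psi_\ell$, so $\psi_\ell=O(r)$.

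Rescale time by a factor $1+O(r)$ so that $\Gamma_H$ and $\Gamma_{H^\infty}$ have the same period. The two cycles then differ by $O(r)$. On $\Gamma_H$ we therefore have

$$e^\perp=O(r),\qquad H^{-1}e=C\mathbf1+O(r),\qquad\langle q,\mathbf1\rangle=\dot C+O(r).$$

Assumption 2 and a Taylor expansion of $g'_\xi$ give $q^\perp=-p\,e^\perp+O(r^2)$. Projecting (6) yields

$$\dot e^\perp=\dot C\,\kappa-p\,H^\infty e^\perp+O(r^2).$$

Since $ph_\ell>0$, the periodic solution depends boundedly on the forcing. Hence $e_\ell=\beta_\ell\kappa_\ell+O(r^2)$.

On $\mathbb S$ we have $\nabla^2\phi_{\mathbf1}=s_0(I-\theta\theta^\top)$, so $B(\mathbf1,a)=-s_0\nabla_{\mathbb S}\phi_a$. By (7), (11) and $h_0=s_0^2$,

$$V_H=s_0\,\overline{Cp\,\nabla_{\mathbb S}\phi_{e^\perp}}+O(r^2)=h_0\sum_{\ell\ge1} s_\ell^2\;\overline{Cp\beta_\ell}\;\nabla_{\mathbb S}\psi_\ell+O(r^2).$$

Finally, the equation for $\beta_\ell$ and integration by parts give

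$$h_\ell\,\overline{Cp\beta_\ell}=\overline{C(\dot C-\dot\beta_\ell)}=\overline{\dot C\beta_\ell}=\overline{(\dot\beta_\ell+h_\ell p\beta_\ell)\beta_\ell}=h_\ell\,\overline{p\beta_\ell^2}.\qquad\square$$

We return to the theorem. Fix a small closed ball $\mathcal K\subset\mathcal U$ around $H^\infty$. We will choose $M\ge1$, and then $\delta_0$ with $M\delta_0$ below the radius of $\mathcal K$. Consider the maximal interval on which

$$\delta(\tau)\le\delta_0,\qquad I(m\tau)\le1,\qquad|H(m\tau)-H^\infty|\le M\delta(\tau).\tag{20}$$

The constants below do not depend on $M$. Note that $\epsilon\le\delta$ and $\epsilon^2(1+\tau)=O(\delta^2)$. Also, the integrals of $\delta$ and $\delta^2$ over $[0,\tau]$ are $O(\delta)$ and $O(\delta^2)$.

Lemma 2 with $F=|q^\perp|$, together with Lemma 4, gives $I=O(M\delta)$. Hence $X_{m\tau}-\mathrm{id}=O(M\delta)$. Lemmas 3(c) and 4 now give, on $\mathbb S$,

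$$X_{m\tau}=\mathrm{id}+\nabla_{\mathbb S}\Xi_\tau+O(M^2\delta^2),\qquad\Xi_\tau=\sum_{\ell\ge1}\frac{\Lambda_\ell}{\lambda_\ell}\int_0^\tau\psi_\ell(s)\,ds.\tag{21}$$

Apply Lemma 3(b) to a smooth function $G$ of the direction, cut off near the origin. Integration by parts on $\mathbb S$ gives

$$\mathbb E_j\big[G(\theta_j(m\tau))-G(\theta_j(0))\big]=-\int G\,\Delta_{\mathbb S}\Xi_\tau\,d\rho_0+O(M^2\delta^2).\tag{22}$$

Taking $G=Y_{\ell,i}$ closes the system:

$$\psi_\ell(\tau)=\epsilon Z_\ell+\Lambda_\ell\int_0^\tau\psi_\ell\,ds+\mathcal R_\ell(\tau),\qquad\mathcal R_\ell=O(M^2\delta^2).$$

Its solution is

$$\psi_\ell(\tau)=\epsilon e^{\Lambda_\ell\tau}Z_\ell+\mathcal R_\ell(\tau)+\Lambda_\ell\int_0^\tau e^{\Lambda_\ell(\tau-s)}\mathcal R_\ell(s)\,ds.$$

The last two terms are $O(M^2\delta^2)$, because $\delta^2$ grows at the rate $2\Lambda_*>\Lambda_\ell$.

By (10), $Z_\ell=O(1)$. Applying (22) to the integrands in (9), we get

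$$|H(m\tau)-H^\infty|\le K_1\delta+KM^2\delta^2,$$

with $K_1\ge1$ independent of $M$. Choose $M=3K_1$, and then $\delta_0$ small. The last two inequalities in (20) are then strict, so the interval lasts until $\delta=\delta_0$.

This proves (17). Formula (18) follows from (21) and Lemma 3(a), and (19) follows from (22) and (10). We record for later use that

$$I(m\tau)+\|X_{m\tau}-\mathrm{id}\|_{C^1}+|H(m\tau)-H^\infty|=O(\delta).\tag{23}$$

This completes the proof. $\square$

For the linear critic, all hypotheses can be checked.

**Corollary 1.** (Threshold and Wavelength) *Consider setting (B) with any target and the critic (4), with $P=P_{sm}$ and $\alpha\gamma>\mu$.*

*(a) If $\mu<h_0$, then Theorem 1 applies and $e(t)\to0$.*

*(b) If $\mu>h_0$, then Theorem 3 applies. Writing the cycle as $z(t)=\sum_k\hat z_ke^{ik\omega t}$,*
$$\Lambda_\ell=\frac{\lambda_\ell}{h_0(1+\lambda_\ell)}\sum_{k\ne0}|\hat z_k|^2\,\frac{h_\ell\,k^2\omega^2}{h_\ell^2+k^2\omega^2}.\tag{24}$$

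*(c) For every $\alpha>0$ and every even $\ell_*\in[2,L]$, there are $\gamma$ and $\mu$ for which $\ell_*$ is the unique maximizer of (24).*

The proof is in the Appendix. As a function of $h_\ell$, the last factor in (24) peaks at $h_\ell=|k|\omega$. The wavelength is thus selected by a resonance between the critic's frequency and the spectrum of the Gram operator. The rates (24) do not depend on the cutoff $L$.

### 3.4 Beyond Onset: Escape and Condensation

Theorem 3 follows the pattern up to a small fixed amplitude. To go further, we measure concentration by

$$\mathcal I(\rho)=\min\Big\{\int|\nabla_{\mathbb S}a|^2d\rho:\ a\in E,\ a\perp\mathbf1,\ |a|=1\Big\}.$$

The uniform distribution has $\mathcal I(\rho_0)=d-1$. If $\mathcal I(\rho)\le\eta$, then by Markov's inequality a mass $1-\sqrt\eta$ lies in a set $\{|\nabla_{\mathbb S}a|^2\le\sqrt\eta\}$. The area of this set tends to zero with $\eta$, uniformly in $a$. Indeed, the admissible $a$ form a compact set of non-constant polynomials, and each has a critical set of measure zero. For $d=2$, that set consists of at most $2L$ points.

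**Theorem 4.** (Escape and Condensation) *Consider the critic (4) with $P=P_{GP}$. Fix a target $y$ and numbers $\mu,\varrho,\eta>0$, and put $\alpha=\varrho\Omega$ and $\gamma=\Omega/\varrho$. In each of the following cases, for every sufficiently large $\Omega$ and all sufficiently large $m$, the conclusion holds with probability at least $1-\eta$.*

*(a) In setting (A), with $d,n\ge3$ and almost any inputs, there is $\tau_1>0$ such that*
$$\frac{t}{K\sqrt m}\le\|U(t)-U(0)\|_F\le\frac{Kt}{\sqrt m}\qquad\text{for }K\sqrt m\le t\le\tau_1m.$$

*(b) In setting (B), there is a time interval of length at least $m/\eta$, starting at $\frac{m\log m}{2\Lambda_*}+O(m)$, on which the time average of $\mathcal I(\mathbb E_j\delta_{\theta_j(t)})$ is at most $\eta$.*

*In both cases, $|f-y|\le2\varrho$ from time $O(1)$ to the end of the stated interval.*

*Proof.* We need two lemmas, both proved in the Appendix. For $H\succ0$, put

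$$h=\langle\mathbf1,H\mathbf1\rangle,\qquad\kappa=(H\mathbf1)^\perp,\qquad\nu=\frac{|H\mathbf1|^2}h,\qquad R_*=\frac{4\mu}{\pi(\mu+\nu)},\qquad A=\frac{\varrho^2R_*^2}{2h}.$$

If $H\preceq I$, then $0<\nu\le1$.

**Lemma 5.** *Let $\mathcal K\ni H^\infty$ be a compact set of operators with $0\prec H\preceq I$, and let $\mathcal B$ be a compact subset of $\{c\ne0\}$. For large $\Omega$, there is a branch over a neighborhood of $\mathcal K$, with $\mathcal B$ in the basin of $\Gamma_{H^\infty}$ and with the transversality of Remark 1. For $H\in\mathcal K$, we have $|e|\le\frac32\varrho$ on $\Gamma_H$ and, in $C^1$,*
$$V_H=A\big(\nabla^2\phi_{\mathbf1}\nabla\phi_\kappa-\nabla^2\phi_\kappa\nabla\phi_{\mathbf1}\big)+O(|\kappa|/\Omega).\tag{25}$$
*The implied constant does not depend on $\Omega$. In setting (B), the formula is meant on $\mathbb S$.*

**Lemma 6.** *In setting (A), $H^\infty\succ0$ if no two inputs are parallel. If $d,n\ge3$, then for almost all inputs the leading term of (25) at $H=H^\infty$ is not identically zero.*

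The bound on $|f-y|$ follows from Lemmas 2 and 5 on any interval where Lemma 3 applies.

*Part (a).* For large $\Omega$, the two lemmas give $\int|V_{H^\infty}|^2d\rho_0>0$. By Theorem 2, for small $\tau$,

$$u_j(m\tau)-u_j^0=\tau V_{H^\infty}(u_j^0)+O(\tau^2+\epsilon).$$

By (10), the root mean square displacement is of exact order $\tau$ for $K\epsilon\le\tau\le\tau_1$. Multiplying by $\sqrt m$ gives the claim.

*Part (b).* Here $h=h_0$ for every distribution on $\mathbb S$. So $A$ lies between two positive constants that depend only on $d,\mu,\varrho$. Formula (25) becomes

$$\big\|V_H-s_0A\,\nabla_{\mathbb S}\phi_\kappa\big\|_{C^1(\mathbb S)}\le\iota|\kappa|,\tag{26}$$

where $\iota\to0$ as $\Omega\to\infty$ for fixed $\mathcal K$.

The positive constants $b_0,\dots,b_3$ below depend only on $d,L,\mu,\varrho$. Whenever (26) holds with $\iota\le1$, we have $|\operatorname{div}_{\mathbb S}V_H|\le b_0|\kappa|$. Fix a large $J_0$, let

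$$\mathcal K=\{H:\tfrac14e^{-b_0J_0}H^\infty\preceq H\preceq I\},$$

and then take $\Omega$ large.

We first apply Theorem 3 up to the slow time $\tau_0$ at which $\epsilon e^{\Lambda_*\tau_0}$ equals a small constant $\delta$. For a degree attaining $\Lambda_*$, the norm $|Z_\ell|$ is bounded below outside an event of arbitrarily small probability. Restart (8) from $X^\infty_{\tau_0}=X_{m\tau_0}$, and let $\kappa(\tau)=(H[\rho_\tau]\mathbf1)^\perp$. By (17), (23) and Lemma 3(b), for small $\delta$ and large $m$,

$$\rho_{\tau_0}\ge\tfrac12\rho_0,\qquad|\kappa(\tau_0)|\ge\delta/K.$$

Define

$$J(\tau)=\int_{\tau_0}^\tau|\kappa|\,ds,\qquad\mathcal C(\tau)=|\kappa|^{-2}\int|\nabla_{\mathbb S}\phi_\kappa|^2d\rho_\tau.$$

While $J\le J_0$, the divergence bound gives $\rho_\tau\ge\frac12e^{-b_0J}\rho_0$. Hence $H[\rho_\tau]$ stays in $\mathcal K$, and $\mathcal C\ge b_1e^{-b_0J}$ by (5). From (9) and (26),

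$$\frac12\frac d{d\tau}|\kappa|^2=s_0\int\nabla_{\mathbb S}\phi_\kappa\cdot V_H\,d\rho_\tau\ge|\kappa|^2\big(h_0A\,\mathcal C-s_0\iota\big).$$

If $\Omega$ is large enough in terms of $J_0$, the term in $\iota$ is absorbed, and

$$\frac d{d\tau}\log|\kappa|\ge b_2\,\mathcal C.\tag{27}$$

So $|\kappa|$ increases, and $J$ reaches $J_0$ within a slow time $KJ_0/\delta$, which does not depend on $m$.

Inequality (27) also gives $d|\kappa|/dJ\ge b_1b_2e^{-b_0J}$. Thus $|\kappa|\ge b_3$ once $J\ge1$. Since $|\kappa|\le1$, the interval $\{1\le J\le J_0\}$ has length at least $J_0-1$. Integrating (27) over it,

$$\int\mathcal C\,d\tau\le b_2^{-1}\log(1/b_3).$$

Taking $a$ proportional to $\phi_\kappa|_{\mathbb S}$ shows that $\mathcal I(\rho_\tau)\le\mathcal C/\min_\ell s_\ell^2$, with the minimum over the degrees in $E$. For large $J_0$, the interval therefore has length at least $1/\eta$, and the average of $\mathcal I(\rho_\tau)$ over it is at most $\eta/2$.

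Finally, (15), Lemma 3(b) and (10) show that the index of the actual neurons differs from $\mathcal I(\rho_\tau)$ by $O(\epsilon)$. $\square$

## 4 Discussion of Insights from Analysis

**Width delays the instability but does not prevent it.** Over any fixed time horizon, the kernel of a wide network is frozen. Under sole supervision this stays true forever, because the gradient is integrable in time. An oscillating critic removes that integrability. On a cycle, $Q=H^{-1}e$ satisfies $\dot Q=q$, so $\overline{Q\otimes q}$ is antisymmetric and measures the area that $Q$ encloses. The drift (7) is the corresponding combination of Lie brackets of the fields $\nabla\phi_a$. The output returns after each cycle, but the weights do not.

**The cause is oscillation.** Rout (2021) treats the adversarial gradient as a diffusion term and locates the patterns at equilibrium. Theorem 1 shows that a stable equilibrium of the reaction system produces no pattern at large width. By Lemma 4, the linearized effect of an oscillating critic is a nonlocal *backward* diffusion. Unlike in Turing's chemical model, every non-constant mode in $E$ grows, and the maximum of (16) selects the pattern.

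**A pattern need not carry information about the labels.** For the linear critic, neither $\Lambda_\ell$ nor $Z_\ell$ depends on $y$. The pattern in (19) is amplified initialization noise. Structured weights and a large distance from initialization are therefore not, by themselves, evidence of useful features.

## 5 Conclusion & Future Work

We proved that adversarial interaction can spontaneously break the homogeneity of an arbitrarily wide network. We obtained the transport equation behind the effect, its growth rates and onset time, an exact threshold for a linear critic, and condensation under the WGAN gradient penalty.

The results concern continuous time and a fixed top layer, with $d$ and $E$ fixed as $m$ grows. The ReLU results use a finite resolution and initialization on the sphere. For nonlinear critics, the existence of a stable cycle is a hypothesis, and it excludes redundant critic parameters. We do not claim that this mechanism produced the particular figures in Rout (2021), which come from stochastic training of both layers. Training both layers, removing the cutoff, and describing the pattern as $t\to\infty$ remain open.

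## Broader Impact

This work is theoretical. It suggests caution in applying frozen-kernel guarantees to long runs of adversarial training.

# Appendix

## A More Related Works

### Cycles in Adversarial Training

Cycling and non-convergence under gradient penalties are documented by Daskalakis et al. (2018) and by Mescheder, Geiger, and Nowozin (2018). Grimmer et al. (2020) study Hopf bifurcations in minimax problems. Mourrat and Pillaud-Vivien (2026) use double wells and strong coupling to construct oscillations of mean-field descent-ascent, in a regime similar to that of Lemma 5. These works concern the oscillation itself. Our subject is its cumulative effect on the weights that the output does not determine.

### Drift From Oscillation

That a periodic field can transport particles at second order goes back to Stokes (1847). Its description by Lie brackets is classical in control (Sussmann and Liu 1991), and Lemmas 2 and 5 use standard averaging (Sanders, Verhulst, and Murdock 2007). Li, Wang, Lee, and Arora (2022) identified the role of non-commuting gradients under time-dependent losses. Slow motion along a set of interpolating weights is also caused by label noise (Blanc et al. 2020; Li, Wang, and Arora 2022), and weight decay can cause condensation (Xu et al. 2026). The generator in (3) has neither noise nor weight decay.

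### Nonlinear Instability

The bootstrap in Theorem 3 follows the scheme of Guo and Strauss (1995), which Guo and Hwang (2007) applied to reaction-diffusion equations. Bruno, Pasqualotto, and Agazzi (2025) show that a dominant harmonic emerges from sampling noise among the tokens of a transformer. There the attraction between particles is part of the model. Here it has to be derived from the training dynamics.

## B Technical Proofs

### Proof of Lemma 1

Let $\varpi(u)=(1+|u|^2)^{-d}$. The Sobolev norm of $\varpi G$ in $W^{d,2}(\mathbb R^d)$ is at most $K\|G\|_{C^d}$. By Sobolev embedding, the Dirac masses are uniformly bounded in the dual Hilbert space. So $S_j=\delta_{u_j^0}/\varpi(u_j^0)$ are independent square-integrable elements of that space, and $G(u_j^0)=S_j(\varpi G)$.

Both $\mathbb E_jv_jS_j$ and $\mathbb E_jS_j-\mathbb ES_1$ are averages of independent centered terms. Their expected squared norms are $O(1/m)$. Markov's inequality gives (10). $\square$

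### Proof of Corollary 1

At $H^\infty$, the component $e^\perp$ decays exponentially and decouples from the planar system

$$\dot z=h_0(\alpha c-z),\qquad\dot c=-\gamma z+\mu(c-c^3).$$

Eliminating $z$ gives

$$\ddot c+\mathsf d(c)\dot c+W'(c)=0,\qquad\mathsf d(c)=h_0-\mu+3\mu c^2,\quad W'(c)=h_0\big((\alpha\gamma-\mu)c+\mu c^3\big).$$

The potential $W$ is even and increases to infinity with $|c|$. The energy $\mathcal E=\frac12\dot c^2+W(c)$ satisfies $\dot{\mathcal E}=-\mathsf d(c)\dot c^2$.

*(a)* If $\mu<h_0$, then $\mathsf d>0$. The origin is linearly stable, and it attracts every orbit by LaSalle's principle.

*(b)* We use Liénard's theorem (Levinson and Smith 1942). Suppose that $\mathsf d$ is even and that $W'$ is odd and positive on $(0,\infty)$. Suppose also that $\int_0^c\mathsf d$ has exactly one positive zero, is negative before it, and increases to infinity after it. Then there is a unique cycle, and it attracts every orbit other than the origin. These conditions hold when $\mu>h_0$.

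We check that the cycle is stable in the sense of Definition 2. Let $\pm c_1$ be the zeros of $\mathsf d$, and normalize $W(\pm c_1)=0$. Then $\mathsf dW\ge0$ and

$$\dot{\mathcal E}=-2\mathsf d\,\mathcal E+2\mathsf d\,W.$$

The cycle must enter $\{|c|>c_1\}$, since otherwise its energy would increase over a period. There $\mathcal E>0$, and the displayed equation keeps $\mathcal E$ positive afterwards. Dividing by $\mathcal E$ and integrating over a period gives

$$\oint\mathsf d\,dt=\oint\frac{\mathsf d\,W}{\mathcal E}\,dt>0.$$

So the multiplier $\exp(-\oint\mathsf d\,dt)$ is less than one. Formula (24) follows from (16), Parseval's identity, and

$$\hat\beta_{\ell,k}=\frac{ik\omega}{ik\omega+h_\ell}\,\frac{\hat z_k}{h_0}.$$

*(c)* Choose $\gamma$ with $h_0(\alpha\gamma-h_0)=h_{\ell_*}^2$, and let $\mu\downarrow h_0$. The variable $\tilde c=c/\sqrt{\mu-h_0}$ solves

$$\ddot{\tilde c}+h_{\ell_*}^2\tilde c=(\mu-h_0)\big[(1-3\mu\tilde c^2)\dot{\tilde c}+h_0\tilde c-h_0\mu\tilde c^3\big].$$

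To first order in $\mu-h_0$, the change of the amplitude $R$ over one turn is proportional to $R(1-\frac34h_0R^2)$. This has a simple positive zero. By the implicit function theorem and the uniqueness of the cycle, $\tilde c$ converges in $C^1$ over a period to a nonzero sinusoid of frequency $h_{\ell_*}$. Since $\gamma z=\mu(c-c^3)-\dot c$, the function $z/\sqrt{\mu-h_0}$ also converges to such a sinusoid.

Up to a positive factor independent of $\ell$, the ratio $\Lambda_\ell/(\mu-h_0)$ therefore tends to

$$\frac{\lambda_\ell}{1+\lambda_\ell}\cdot\frac{2r_\ell}{1+r_\ell^2},\qquad r_\ell=\frac{h_\ell}{h_{\ell_*}}.$$

For $\ell<\ell_*$, the first factor is strictly smaller than at $\ell_*$ and the second is no larger. For even $\ell\ge2$, equation (5) gives

$$\frac{h_{\ell+2}}{h_\ell}\le\Big(\frac{\ell-1}{\ell+d+1}\Big)^2\frac{(\ell+2)(\ell+d)}{\ell(\ell+d-2)}\le\Big(1-\frac1\ell\Big)^2.$$

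So for $\ell>\ell_*$ we have $\ell_*(1-r_\ell)\ge2-1/\ell_*\ge\frac32$. Hence $2r_\ell<\ell_*^2(1-r_\ell)^2$, which rearranges to

$$\frac{2r_\ell}{1+r_\ell^2}<\frac{\ell_*^2}{1+\ell_*^2}\le\frac{\lambda_{\ell_*}}{1+\lambda_{\ell_*}}.$$

Thus $\ell_*$ is the unique maximizer when $\mu$ is close to $h_0$. $\square$

### Proof of Lemma 5

All estimates here are uniform in large $\Omega$ and in $H$ near $\mathcal K$.

**The cycle.** Write $e=zH\mathbf1/h+w$, so that $w\perp\mathbf1$. Let $\Sigma=H-h^{-1}H\mathbf1\otimes H\mathbf1$. This operator annihilates $\mathbf1$, and it is positive definite on $\mathbf1^\perp$ by the Cauchy–Schwarz inequality. The reaction system becomes

$$\dot z=\alpha hc-\nu z-\langle\kappa,w\rangle,\qquad\dot c=-\gamma z+\mu(\operatorname{sgn}c-c),\qquad\dot w=-\Sigma(w+z\kappa/h).$$

Put $z=\varrho\sqrt h\,R\sin\vartheta$ and $c=R\cos\vartheta$. On compact subsets of $\{R>0\}$, we have $\dot\vartheta=\Omega\sqrt h+O(1)$ and

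$$\dot R=-\nu R\sin^2\vartheta-\frac{\langle\kappa,w\rangle}{\varrho\sqrt h}\sin\vartheta+\mu\big(|\cos\vartheta|-R\cos^2\vartheta\big).$$

In particular, orbits cross $\{c=0\}$ transversally.

Take $\vartheta$ as the independent variable. The jumps then occur at fixed values of $\vartheta$, and the equations are smooth in $(R,w,H,\Omega^{-1})$. So the return map has the form $\mathrm{id}+\Omega^{-1}\Psi$, with $\Psi$ smooth in these variables. At $\Omega^{-1}=0$,

$$\Psi(R,w)=\frac{2\pi}{\sqrt h}\Big(\frac{2\mu}\pi-\frac{\mu+\nu}2R,\ -\Sigma w\Big).$$

This affine field vanishes at $(R_*,0)$, and its derivative is symmetric and negative definite.

Take a cylinder $\{R_1\le R\le R_2,\ |w|\le R_2\}$, with $R_1>0$, whose interior contains the zeros $(R_*,0)$ and the coordinates of $\mathcal B$. The field points strictly inward on its boundary. For large $\Omega$, the return map is therefore a contraction of the cylinder into itself. Its fixed point is smooth in $H$, lies within $O(1/\Omega)$ of $(R_*,0)$, and attracts the whole cylinder. This gives the branch and the basin.

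On the cycle,

$$|e|\le\varrho\sqrt\nu\,R+|w|\le\tfrac4\pi\varrho+O(1/\Omega)\le\tfrac32\varrho.$$

**The drift.** Let $C=z/h$ on $\Gamma_H$, so that $\overline{C^2}=A+O(1/\Omega)$. The periodic solution for $w$ is

$$w(t)=-\int_{-\infty}^te^{-\Sigma(t-s)}\Sigma\kappa\,C(s)\,ds.$$

The critic's equation gives $C=-\dot c/(\gamma h)+O(1/\Omega)$. Since $c$ is bounded, integration by parts yields $w=O(|\kappa|/\Omega)$.

Now $Q=H^{-1}e=C\mathbf1+\tilde w$, where $\tilde w=H^{-1}w$ satisfies

$$\dot{\tilde w}=-H^{-1}\Sigma(w+C\kappa)=-C\big(\kappa-h^{-1}|\kappa|^2\mathbf1\big)+O(|\kappa|/\Omega).$$

On the cycle $q=\dot Q$. Integrating by parts over a period,

$$\overline{Q\otimes q}=\mathbf1\otimes\overline{C\dot{\tilde w}}-\overline{C\dot{\tilde w}}\otimes\mathbf1+\overline{\tilde w\otimes\dot{\tilde w}}=A(\kappa\otimes\mathbf1-\mathbf1\otimes\kappa)+O(|\kappa|/\Omega).$$

Applying the bilinear map $B$ gives (25). $\square$

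### Proof of Lemma 6

Let $u$ be orthogonal to $x_i$ and to no other input. As $s\to\infty$,

$$\nabla^2\phi_a(su)\to\frac{a_i}{4n}\,x_ix_i^\top.$$

If $\langle a,H^\infty a\rangle=0$, then $\nabla\phi_a\equiv0$, so every $a_i$ vanishes. This proves the first claim.

For almost all inputs, any three are linearly independent and no two are orthogonal. We show that also $\kappa\neq0$ for almost all inputs.

We have $(H^\infty\mathbf1)_i=\frac1n\sum_k\mathsf k(x_i\cdot x_k)$. Here $\mathsf k(s)=s\,\mathbb E[\sigma'(N_1)\sigma'(N_2)]$, where $N_1,N_2$ are standard normal with correlation $s$. The function $\mathsf k$ is continuous on $[-1,1]$ and analytic inside. By the Cauchy–Schwarz inequality, $\mathsf k(s)<\mathsf k(1)$ for $s<1$. Moreover,

$$n(\kappa_1-\kappa_2)=\sum_{k\ge3}\big[\mathsf k(x_1\cdot x_k)-\mathsf k(x_2\cdot x_k)\big].$$

The term $k=3$ is analytic in $x_3$ on the connected set $\mathbb S\setminus\{\pm x_1,\pm x_2\}$. It is positive near $x_1$ and negative near $x_2$, so its level sets have measure zero. By Fubini's theorem, $\kappa_1\ne\kappa_2$ for almost all inputs.

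The leading term of (25) is $A/n^2$ times

$$\sum_{i,k}(\kappa_k-\kappa_i)(x_i\cdot x_k)\,\sigma''(u\cdot x_i)\,\sigma'(u\cdot x_k)\,x_i.$$

Evaluate this at $su$, with $u$ orthogonal to $x_1$ only, and let $s\to\infty$. The limit is

$$\frac{x_1}4\sum_{k\ne1}(\kappa_k-\kappa_1)(x_1\cdot x_k)\,1_{\{u\cdot x_k>0\}}.$$

Inside $x_1^\perp$, the hyperplanes $\{u\cdot x_k=0\}$ are distinct, because any three inputs are independent. We can therefore move $u$ across the hyperplane of $x_2$ alone. The sum then jumps by $(\kappa_2-\kappa_1)(x_1\cdot x_2)\ne0$. So the field is not identically zero. $\square$
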